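# Bayesian Optimization with a Misspecified Prior: An Equivalent Kernel Suffices, a Conservative One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian optimization (BO) algorithm can be pre-trained on sample paths of a Gaussian process (GP), but the real objective rarely follows that GP. The classical regret bound $\tilde O(\sqrt{T\gamma_T})$ also assumes that the prior is exact. We show that, for every kernel, this bound remains attainable when the true covariance is known only up to constant factors from above and below. The true prior need not be Gaussian. The proof rests on a structural fact: the near-optimal set of a sample path is described, up to polylogarithmic factors in its level, by logarithmically many points. The resulting trust-region method can safeguard any pre-trained algorithm. We also show that the two-sided condition cannot be dropped. If the kernel is only known to overestimate the true covariance, every algorithm can be forced to exceed $\sqrt{T\gamma_T}$ by a polynomial factor.

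## 1 Introduction

BO optimizes an expensive black-box function with the help of a probabilistic model, usually a GP. Katayama et al. (2026) proposed using this model also as a simulator. They run a BO algorithm on sample paths and select the configuration with the smallest average cumulative regret. Their guarantees hold under the simulating GP, and they leave misspecification of that GP as an open problem. The same gap exists in the basic theory of BO: the Bayesian bound of Srinivas et al. (2010) requires the objective to be drawn from exactly the GP that the algorithm uses.

We ask how accurate the GP has to be for this bound to survive. The natural error to consider is a constant factor in the covariance, such as a wrong length scale or signal variance in a Matérn kernel. This is not a small perturbation. Two infinite-rank GPs whose kernels differ by a constant factor are mutually singular, so total variation arguments give nothing. Frequentist bounds do not apply either, because the sample paths lie outside the reproducing kernel Hilbert space (RKHS).

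The difficulty is adaptivity. An inflated kernel gives valid error bars for a fixed design, but a design selected from data can bias the posterior mean by polynomially many standard deviations. Our method controls this bias by letting each design depend on the past only through a few *anchor* points. We prove that a few anchors suffice to locate all near-optimal points, whatever the kernel is.

One might expect that an upper bound on the covariance is all that matters, since a smaller covariance has a smaller information gain. We prove that this is false for every algorithm.

Our contributions are as follows:

- For every kernel $k$, we give an algorithm with regret $\tilde O(\rho\sqrt{T\gamma_T})$ under every GP whose kernel $k'$ satisfies $\rho^{-1}k\preceq k'\preceq k$. The result also allows a wrong mean and non-Gaussian priors (Theorem 3.1).
- We construct kernels with $\sqrt{T\gamma_T}=\tilde O(T^{3/5})$ for which every algorithm has Bayes regret $\tilde\Omega(T^{5/8})$ under some $k'\preceq k$ (Theorem 3.2).
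- We give a safeguard that limits the regret of any pre-trained algorithm under misspecification, at an adjustable cost when the algorithm performs well (Corollary 4.1).

## 2 Bayesian Optimization (BO)

### 2.1 Preliminary

We maximize a random function $f$ on a set $\mathcal X$ of $n$ points. Our bounds depend on $n$ only through $\log n$, and Section 4.2 treats continuous domains. A query $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and known $\sigma>0$. For any function $h$, write $\Delta_h(x)=\max_{\mathcal X}h-h(x)$. The cumulative regret and the Bayes regret are

$$R_T=\sum_{t=1}^T\Delta_f(x_t),\qquad \mathrm{BR}_T=\mathbb E[R_T].$$

All probabilities refer to the true law of $f$, the noise, and the randomness of the algorithm.

The algorithm is given a *working kernel* $k$ with $k(x,x)\le1$. Its RKHS is $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $k'\preceq k$ when $k-k'$ is positive semidefinite. The maximum information gain of $A\subseteq\mathcal X$ is

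$$\gamma_t(A)=\max_{x_1,\dots,x_t\in A}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big),$$

and $\gamma_t=\gamma_t(\mathcal X)$.

### 2.2 Misspecification of the Prior

The true law of $f$ is unknown. We assume only the following, with known $B\ge0$ and $\rho\ge1$.

**Assumption 2.1.** The function $f$ takes values in $\mathcal H$, and:

- **(A1)** $\mathbb E\exp\langle f,h\rangle\le\exp(B\|h\|+\|h\|^2/2)$ for all $h\in\mathcal H$.
- **(A2)** $f$ has a density $e^{-V}$ on $\mathcal H$, where $V$ is twice continuously differentiable and $\nabla^2V\preceq\rho I$.

Condition (A1) says that $f$ is no more dispersed than $\mathcal{GP}(0,k)$, apart from its mean. Condition (A2) says that it is not much more concentrated. Membership in $\mathcal H$ is automatic for such GPs on a finite domain, and $\|f\|^2$ may be of order $n$. Examples are as follows.

**Wrong kernel and mean.** The assumption holds for $f\sim\mathcal{GP}(m',k')$ if

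$$\rho^{-1}k\preceq k'\preceq k,\qquad \|m'\|\le B. \tag{1}$$

After rescaling, (1) covers any two kernels with the same RKHS, such as Matérn kernels with equal smoothness and different length scales.

**Non-Gaussian coefficients.** It holds for $f=\sum_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis of $\mathcal H$ and the $\xi_i$ are independent, centered and 1-sub-Gaussian, with smooth positive densities $p_i$ satisfying $(-\log p_i)''\le\rho$.

**Smoothed objectives.** Condition (A2) holds for $f=f_0+\rho^{-1/2}g$, where $f_0\in\mathcal H$ has an arbitrary law and $g\sim\mathcal{GP}(0,k)$ is independent of it.

The usual confidence bounds fail under such errors. For example, let $f(x_i)=u+\zeta_i$ and $f(x_i')=\zeta_i'$ for $i\le N$. The model treats $u,\zeta_i,\zeta_i'$ as independent normals, while in truth $\zeta_i$ and $\zeta_i'$ have correlation $1/2$. Observe every $x_i'$, and then query $x_i$ only if that observation was positive. The posterior standard deviation of $u$ is of order $N^{-1/2}$, but the posterior mean has a bias of constant order.

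## 3 Proposed Method: Anchored Trust Regions

### 3.1 Trust Regions from a Few Anchors

Fix a horizon $T$ and $\delta\in(0,1]$, and set

$$L=\lceil B+\log(16nT/\delta)\rceil,\qquad \theta=C_0\rho L^4,$$

where $C_0$ is an absolute constant fixed in Appendix A. For a sequence of anchors $Z=(z_1,\dots,z_j)$ and a tolerance $\tau>0$, define $D_Z(h)=\sum_{i=1}^j\Delta_h(z_i)$ and

$$r_{\tau,Z}(x)=\max\{h(z_1)-h(x):\ h\in\mathcal H,\ \|h\|\le1/L,\ D_Z(h)\le\tau\}. \tag{2}$$

This measures how poor $x$ can be for a small RKHS function that makes all anchors nearly optimal. It is the value of a second-order cone program. The trust region is

$$A_\tau(Z)=\{x\in\mathcal X:\ r_{\tau,Z}(x)\le\theta\tau\},\qquad A_\tau(\emptyset)=\emptyset .$$

It contains the anchors, and it depends on the data only through them.

### 3.2 Estimation and Selection of Anchors

Each stage estimates $f$ on the current region and then draws anchors for the next region. The draws favor points that look good and are not yet covered.

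> **Algorithm 1: Anchored trust regions**
>
> Set $A_0=\mathcal X$. For $\ell=1,2,\dots$, with $\tau=\tau_\ell=2^{-\ell}$, do the following until $T$ queries are spent.
>
> 1. Start from $\mathcal{GP}(0,k)$ with no data. Repeatedly query the point of $A_{\ell-1}$ with the largest posterior variance, breaking ties by a fixed rule. Make at least one query, and stop when the posterior standard deviation is at most $\tau/(9L)$ throughout $A_{\ell-1}$. Let $\hat f$ be the posterior mean.
> 2. Set $Z=\emptyset$. While $|Z|<L$, draw $z\in A_{\ell-1}$ with probability proportional to
> $$\exp\big(\hat f(z)/\tau+6L\,\mathbf 1\{z\notin A_\tau(Z)\}\big).$$
> If $z\in A_\tau(Z)$, leave the loop. Otherwise append $z$ to $Z$.
> 3. Set $A_\ell=A_\tau(Z)$.

Step 2 makes no queries.

### 3.3 Theoretical Properties

We first show that the regions track the near-optimal sets of $f$.

**Proposition 3.1.** *Under Assumption 2.1, with probability at least $1-\delta$, every region constructed by Algorithm 1 satisfies*

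$$\{x:\Delta_f(x)\le\tfrac72L\,2^{-\ell}\}\ \subseteq\ A_\ell\ \subseteq\ \{x:\Delta_f(x)\le\Gamma\,2^{-\ell}\}, \tag{3}$$

*where $\Gamma=12L^2(\theta+1)=O(\rho L^6)$.*

Appendix A contains the proof. The kernel is arbitrary, and yet a set with an $O(L^2)$-bit description lies between two level sets of $f$ whose levels differ by a factor $O(\rho L^5)$. The reason is that the conditional mean of $f$ given a typical anchor sequence has RKHS norm $O(L)$. Shifting $f$ by a small multiple of this mean hardly changes its conditional law, while it lowers all points outside the region at once, relative to the anchors.

Our main result follows.

**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumption 2.1, Algorithm 1 satisfies*

$$R_t\le U_t:=C\rho L^7\sqrt{(1+\sigma^2)\,t\,(1+\gamma_t)}\qquad\text{for all }t\le T$$

*with probability at least $1-\delta$. For $\delta=T^{-2}$, it also satisfies $\mathrm{BR}_T\le2U_T$.*

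Appendix B contains the proof. Up to logarithmic factors and $\rho$, this is the bound that Srinivas et al. (2010) obtain with the exact prior.

Condition (A2) may look like an artifact of the proof. The next theorem shows that it is not.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $M$ be a sufficiently large integer, $T=M^{20}$ and $\sigma=1$. There is a kernel $k$ on $M^5$ points, with $k(x,x)\le1$ and $\gamma_T\le CT^{1/5}\log T$, such that every algorithm has*

$$\mathrm{BR}_T\ \ge\ c\,T^{5/8}/\log^4T$$

*under some prior $\mathcal{GP}(0,k')$ with $T^{-4}k\preceq k'\preceq k$.*

Appendix C contains the proof. Each of these priors admits regret $\tilde O(T^{3/5})$ when it is known, because its information gain is at most $\gamma_T$. The loss is therefore caused by misspecification. The theorem also shows that the factor $\rho$ in Theorem 3.1 cannot be replaced by $\rho^{o(1)}$.

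In the construction, low regret confines the algorithm to certain blocks of points. This confinement creates a selection bias, and the bias cancels the trace that the maximizer leaves on the other points.

## 4 Extensions

### 4.1 Safeguarding a Pre-trained Algorithm

Let $\pi$ be any BO algorithm, for example one configured by the method of Katayama et al. (2026). Choose $1\le T_0<T$ and $\kappa\ge1$, and put $W=U_{T_0}T/T_0$. The safeguarded algorithm has three stages.

1. Run Algorithm 1 for $T_0$ queries, and let $\bar y$ be the average observation.
2. Run $\pi$ until the sum of $\bar y-y_t$ over its observations exceeds $(\kappa+2)W$.
3. If that happens, repeat the $T_0$ queries of the first stage cyclically.

**Corollary 4.1.** *Let $R_T^\pi$ be the regret of $\pi$ on the same $f$ and noise if it is never interrupted. Under Assumption 2.1, with probability at least $1-2\delta$,*

$$R_T\le U_{T_0}+\min\big\{(1+1/\kappa)R_T^\pi,\ (\kappa+7)W\big\}.$$

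This corollary and the next two are proved in Appendix D. With $T_0=\lfloor T/2\rfloor$ and $\kappa=1$, the regret is $\tilde O(\rho\sqrt{T\gamma_T})$, however badly the simulator has misled the parameter selection. A smaller $T_0$ keeps more of the benefit of successful pre-training and gives a weaker guarantee against its failure.

### 4.2 Continuous Domains

Suppose that $\mathcal X\subset\mathbb R^d$ is compact and the canonical metric of $k$ is Hölder continuous, as in Katayama et al. (2026). We run Algorithm 1 on a net of size polynomial in $T$, with $\delta=T^{-2}$.

**Corollary 4.2.** *Fix $k,\sigma,\rho$ and $\mathcal X$. Uniformly over $f\sim\mathcal{GP}(0,k')$ with $\rho^{-1}k\preceq k'\preceq k$,*

$$\mathrm{BR}_T=\tilde O\big(\sqrt{T(1+\gamma_T)}\big).$$

*If $k$ is a Matérn kernel on $[0,1]^d$ with any smoothness $\nu>0$, then $\mathrm{BR}_T=\tilde O(\sqrt T)$.*

The true kernel need not be stationary. In the second bound, the power of the logarithm depends on $d/\nu$.

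### 4.3 Expert Means and Fitted Kernels

A mean $m$ supplied by an expert need not have a small RKHS norm. It can be handled by adding one feature to the kernel.

**Corollary 4.3.** *Let $f\sim\mathcal{GP}(m+m',k')$ on a finite domain, where (1) holds, $m$ is known, and $k(x,x)+m(x)^2\le1$. Run Algorithm 1 with the kernel $k+m\otimes m$ and the confidence parameter $\delta^2\min(1,\sigma)/(20T)$, and define $U_T$ accordingly. Then $R_T\le U_T+2$ with probability at least $1-\delta$.*

The extra feature increases $\gamma_T$ by at most $\frac12\log(1+T/\sigma^2)$.

The working kernel may also be selected from a finite list $\mathcal K$ using initial observations of $f$. Replace $\delta$ by $\delta/|\mathcal K|$. By a union bound, the high-probability bound of Theorem 3.1 then holds simultaneously for all kernels in $\mathcal K$ that satisfy Assumption 2.1.

## 5 Related Work

**Regret under an exact prior.** The $\tilde O(\sqrt{T\gamma_T})$ bound is due to Srinivas et al. (2010). For smooth stationary kernels, bounds of order $\tilde O(\sqrt T)$ were obtained by Scarlett (2018), Iwazaki (2025), Takeno and Iwazaki (2026) and Zheng (2026). These analyses assume $k'=k$.

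**Regret under misspecification.** Simchowitz et al. (2021) bound the loss of Thompson sampling in terms of the total variation distance between priors. Wang et al. (2024) estimate the prior from related tasks, and Wang (2026) studies GP-UCB with estimated covariance parameters. We do not estimate the prior, and the error in it need not vanish.

For an arbitrary kernel, the closest result is that of Bogunovic and Krause (2021). A sup-norm distance $\epsilon$ from an RKHS ball costs an additional $\epsilon T\sqrt{\gamma_T}$ there. At the accuracy $\epsilon\approx\sqrt{\gamma_T/T}$ that $T$ observations guarantee for a sample path, this term is $\gamma_T\sqrt T$. For Matérn paths specifically, methods for Hölder functions (Liu et al., 2021) already give polynomial rates without a prior. To our knowledge, Theorem 3.1 is the first bound of order $\sqrt{T\gamma_T}$ under constant-factor misspecification of an arbitrary kernel.

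**Techniques.** Trust regions for BO were developed by Eriksson et al. (2019). Step 1 of our algorithm follows Li and Scarlett (2022). Controlling adaptivity by description length comes from adaptive data analysis (Dwork et al., 2015), and Step 2 uses the exponential mechanism (McSherry and Talwar, 2007). The norm bound in Lemma A.1 is the standard level-one inequality. The shift argument is in the spirit of isolation arguments in smoothed analysis (Beier and Vöcking, 2006).

Our lower bound uses the nearly orthogonal features of Du et al. (2020) and Lattimore et al. (2020). Their adversary perturbs the function directly, whereas our perturbation arises from selection under a dominated Gaussian prior. The trade-off in Corollary 4.1 has the form of the Pareto frontier of Lattimore (2015).

## 6 Conclusion

We showed that the classical Bayesian regret bound needs the prior only up to constant factors, and that an upper bound on the covariance does not suffice. This gives a safeguard for pre-training on a misspecified simulator.

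The safeguard bounds the damage from a wrongly selected configuration, but does not make that configuration optimal for the true prior. Our constants and logarithmic factors are also too large for direct practical use. We have not determined the exact price of knowing only $k'\preceq k$, or whether GP-UCB itself can attain the bound of Theorem 3.1.

# Supplementary Appendix

## A Proof of Proposition 3.1

We use $L\ge3$, $B\le L$ and $n\le e^L$ throughout. Fix $\tau$ and abbreviate $r_Z=r_{\tau,Z}$. Define an ideal version of Step 2, which uses the true $f$ on all of $\mathcal X$:

$$q_Z(z;f)=\frac{\exp\big(f(z)/\tau+6L\mathbf 1\{z\notin A_\tau(Z)\}\big)}{\sum_{x\in\mathcal X}\exp\big(f(x)/\tau+6L\mathbf 1\{x\notin A_\tau(Z)\}\big)},\qquad w_Z(f)=\prod_{i=1}^{|Z|}q_{(z_1,\dots,z_{i-1})}(z_i;f).$$

The denominator is at least $e^{\max f/\tau}$, so $q_Z(z;f)\le e^{6L-\Delta_f(z)/\tau}$. Adding $h$ to $f$ multiplies the numerator by $e^{h(z)/\tau}$ and the denominator by at most $e^{\max h/\tau}$. Hence, for $1\le|Z|\le L$,

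$$w_Z(f)\le\min\{1,\ e^{6L^2-D_Z(f)/\tau}\},\qquad w_Z(f+h)\ge e^{-D_Z(h)/\tau}w_Z(f). \tag{4}$$

The functional $D_Z$ is convex and positively homogeneous.

**Lemma A.1.** *Let $1\le|Z|\le L$, and let $w$ be measurable with $0\le w\le w_Z$ and $\mathbb Ew(f)\ge e^{-6L^2}$. Let $P_w$ have density $w/\mathbb Ew$ with respect to the law of $f$, write $\mathbb E_w$ for its expectation, and put $b=\mathbb E_wf$. Then*

$$\|b\|\le5L,\qquad \|\mathbb E_w\nabla V(f)\|\le4\sqrt\rho\,L,\qquad D_Z(b)\le\mathbb E_wD_Z(f)\le12L^2\tau,$$

*and $\mathbb E_w\Delta_f(x)\le12L^2(r_Z(x)+\tau)$ for every $x$.*

*Proof.* Since $w\le1$, Jensen's inequality gives

$$\mathbb E_wY\le\log\mathbb E_we^Y\le6L^2+\log\mathbb Ee^Y. \tag{5}$$

Take $Y=\langle f,h\rangle$ with $\|h\|=\sqrt{12}L$ and use (A1). This gives $\|b\|\le B+\sqrt{12}L\le5L$.

By (A2), $V(f-h)\le V(f)-\langle\nabla V(f),h\rangle+\rho\|h\|^2/2$. Since $e^{-V(f-h)}$ integrates to one,

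$$\mathbb E\exp\langle\nabla V(f),h\rangle\le e^{\rho\|h\|^2/2}.$$

Applying (5) with $\|h\|=\sqrt{12/\rho}\,L$ gives the second bound.

By (4), $\mathbb E_we^{D_Z(f)/\tau}\le e^{6L^2}/\mathbb Ew\le e^{12L^2}$. Jensen's inequality gives the third bound.

Consequently, $b/(12L^2)$ is feasible in (2). Therefore

$$\mathbb E_w\Delta_f(x)=b(z_1)-b(x)+\mathbb E_w\Delta_f(z_1)\le12L^2r_Z(x)+12L^2\tau.\qquad\square$$

The next lemma shows that the following anchor is unlikely to fall outside the current region.

**Lemma A.2.** *Let $C_0=10^{15}$. If $1\le|Z|\le L$ and $\mathbb Ew_Z\ge e^{-6L^2}$, then*

$$\sum_{z\notin A_\tau(Z)}\mathbb Ew_{(Z,z)}\le\tfrac1{32}\,\mathbb Ew_Z .$$

*Proof.* Apply Lemma A.1 with $w=w_Z$. Put $c=10^{-5}$ and $a=1200L^2\tau$. Call a fixed $h\in\mathcal H$ *admissible* if $\|h\|\le c/(\sqrt\rho L)$ and $D_Z(h)\le c\tau$.

*Step 1: admissible shifts.* Let $P_w^h$ be the law of $f-h$ under $P_w$. Its Lebesgue density is proportional to $w(\cdot+h)e^{-V(\cdot+h)}$, with the same normalizing constant as for $P_w$. For admissible $h$, (4), (A2) and Lemma A.1 give

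$$\begin{aligned}\mathrm{KL}(P_w\|P_w^h)&=\mathbb E_w\Big[\log\frac{w(f)}{w(f+h)}+V(f+h)-V(f)\Big]\\&\le\frac{D_Z(h)}\tau+\langle\mathbb E_w\nabla V,h\rangle+\frac\rho2\|h\|^2\le6c .\end{aligned}$$

By Pinsker's inequality, the total variation distance is below $0.01$. Markov's inequality gives $P_w(\Delta_f(z_1)>a)\le0.01$, so $P_w(\Delta_{f-h}(z_1)>a)\le0.02$. If $\Delta_{f-h}(z_1)\le a$, then $f(z_1)-f(x)\ge h(z_1)-h(x)-a$ for every $x$. Hence

$$P_w\big(\Delta_f(x)\ge h(z_1)-h(x)-a\ \text{ for all }x\big)\ge0.98. \tag{6}$$

*Step 2: one function serves all points.* Fix $x$, and let $h_x$ attain the maximum in (2). The function $ch_x/\sqrt\rho$ is admissible. Since $\Delta_f(x)\ge0$, (6) gives $\mathbb E_w\Delta_f(x)\ge c\,r_Z(x)/(2\sqrt\rho)-a$. Subtracting $\mathbb E_w\Delta_f(z_1)\le a$, we obtain

$$b(z_1)-b(x)\ge\frac{c\,r_Z(x)}{2\sqrt\rho}-2a\qquad\text{for every }x. \tag{7}$$

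*Step 3: shifting by $b$.* By Lemma A.1, $cb/(12\sqrt\rho L^2)$ is admissible. By (6) and (7), with $P_w$-probability at least $0.98$,

$$\Delta_f(x)\ge\frac{c^2\,r_Z(x)}{24\rho L^2}-2a\qquad\text{for all }x.$$

For $x\notin A_\tau(Z)$, the right side exceeds $(c^2C_0/24-2400)L^2\tau\ge9L\tau$. On this event,

$$\sum_{z\notin A_\tau(Z)}q_Z(z;f)\le ne^{-3L}\le e^{-2L}.$$

The $P_w$-expectation of this sum is therefore at most $0.02+e^{-6}<1/32$, which is the claim. $\square$

*Proof of Proposition 3.1.* Each stage makes a query, so it suffices to consider $\ell\le T$. We ignore the query budget and complete all these stages. Let $I_\ell$ be the event (3). By (A1),

$$\mathbb P(\max|f|>3L)\le2ne^{-2L^2}\le e^{-L}, \tag{8}$$

so $I_0$ fails with probability at most $e^{-L}$. Now fix $\ell\ge1$ and $\tau=2^{-\ell}$.

*Estimation.* Draw the noise sequence of stage $\ell$ in advance. The region $A_{\ell-1}$ belongs to a fixed list of at most $Ln^L$ sets. For each set in the list, the queries $x_i$ of Step 1 are deterministic. For each $x$ in that set, the error therefore has the form

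$$\hat f(x)-f(x)=\langle f,h\rangle+\sum_i\alpha_i\varepsilon_i,\qquad h=\sum_i\alpha_ik(\cdot,x_i)-k(\cdot,x),$$

with deterministic weights $\alpha_i$. The working posterior variance is $s^2=\|h\|^2+\sigma^2\sum_i\alpha_i^2\le\tau^2/(9L)^2$.

By (A1) and a Chernoff bound, the absolute error exceeds $3Ls$ with probability at most $2e^{-2L^2}$. Let $E_\ell$ be the event that $|\hat f-f|\le\tau/3$ on the actual region $A_{\ell-1}$. A union bound over the whole list gives

$$\mathbb P(E_\ell^c)\le2Ln^{L+1}e^{-2L^2}\le e^{-L}.$$

*Comparison with the ideal draws.* Work on $I_{\ell-1}\cap E_\ell$. Every point outside $A_{\ell-1}$ has $\Delta_f>7L\tau$. Together, these points contribute at most $ne^{-L}e^{\max f/\tau}\le e^{\max f/\tau}$ to the denominator of $q_Z$. The maximizer belongs to $A_{\ell-1}$, so restricting to $A_{\ell-1}$ at most halves this denominator.

Each actual draw thus has probability at most $2e^{2/3}q_Z\le4q_Z$. Conditionally on $f$ and all data so far,

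$$\mathbb P(\text{the first }|Z|\text{ draws equal }Z)\le4^{|Z|}w_Z(f). \tag{9}$$

The right side depends on $f$ alone, so we can average it under the prior. There are three ways in which $I_\ell$ can fail.

*(i) The loop reaches $|Z|=L$.* Let $p_j$ be the sum of $\mathbb Ew_Z$ over sequences of length $j$ in which each anchor lies outside the region of its predecessors. Then $p_1=1$. Separating the sequences with $\mathbb Ew_Z<e^{-6L^2}$ and applying Lemma A.2 to the others gives

$$p_{j+1}\le p_j/32+n^Le^{-6L^2}.$$

By (9), this case has probability at most $4^L(32^{1-L}+2e^{-5L^2})\le2e^{-L}$.

*(ii) The loop stops while some $x\notin A_\tau(Z)$ has $\Delta_f(x)\le\frac72L\tau$.* Such an $x$ belongs to $A_{\ell-1}$ and receives the bonus $6L$. In its presence, a draw lands in $A_\tau(Z)$ with probability at most $ne^{7L/2+2/3-6L}\le2e^{-3L/2}$. There are at most $L$ draws, so this case has probability at most $2e^{-L}$.

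*(iii) Some $x\in A_\tau(Z)$ has $\Delta_f(x)>\Gamma\tau$.* Fix $Z$ and $x\in A_\tau(Z)$, and let $w=w_Z\mathbf 1\{\Delta_f(x)>\Gamma\tau\}$. If $\mathbb Ew\ge e^{-6L^2}$, Lemma A.1 would give $\mathbb E_w\Delta_f(x)\le\Gamma\tau$, which is impossible. By (9), this case has probability at most $4^LLn^{L+1}e^{-6L^2}\le e^{-L}$.

Thus $\mathbb P(I_{\ell-1}\setminus I_\ell)\le6e^{-L}$. The total failure probability is at most $7Te^{-L}\le\delta$. $\square$

## B Proof of Theorem 3.1

We use the following fact (Srinivas et al., 2010, Lemmas 5.3 and 5.4). For any $x_1,\dots,x_N\in A$, the successive posterior variances satisfy

$$\sum_{i=1}^Ns_{i-1}^2(x_i)\le\frac{2\gamma_N(A)}{\log(1+\sigma^{-2})}\le2(1+\sigma^2)\gamma_N(A).$$

Let $N_\ell$ count the queries of stage $\ell$ among the first $t$ queries. If $N_\ell\ge2$, each of them had posterior standard deviation above $\tau_\ell/(9L)$. Hence

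$$N_\ell\,\tau_\ell^2\le162L^2(1+\sigma^2)\,\gamma_{N_\ell}(A_{\ell-1}). \tag{10}$$

In all cases $N_\ell\le Q/\tau_\ell^2$, where $Q=162L^2(1+\sigma^2)(1+\gamma_t)$.

On the event of Proposition 3.1, a query of stage $\ell$ costs at most $2\Gamma\tau_\ell$. Splitting the stages according to whether $\tau_\ell\le u:=\sqrt{Q/t}$, we obtain

$$R_t\le2\Gamma\sum_\ell\tau_\ell N_\ell\le2\Gamma\,(tu+2Q/u)=6\Gamma\sqrt{Qt}. \tag{11}$$

This proves the first claim.

For the second, (A1) gives $\mathbb E\max f^2=O(L^2)$. By the Cauchy–Schwarz inequality, the failure event contributes $O(TL\sqrt\delta)=O(L)$ to $\mathrm{BR}_T$. $\square$

## C Proof of Theorem 3.2

Put

$$\lambda=\log M,\quad p=M^4,\quad n=M^5,\quad s=\sqrt{p/T},\quad \eta=\lambda^{-2}\sqrt{n/T},\quad \bar\mu=\frac1{4M^2}.$$

Asymptotic notation refers to $M\to\infty$ and is uniform over algorithms.

**The working kernel.** Divide $\mathcal X$ into $p$ blocks of $M$ points, and let $j(x)$ be the block of $x$. Choose unit vectors $a_x\in\mathbb R^p$ with $(a_x^\top a_{x'})^2\le22\lambda/p$ for $x\ne x'$. Random sign vectors have this property with positive probability, by Hoeffding's inequality. Define

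$$k(x,x')=\tfrac13\mathbf 1\{j(x)=j(x')\}+\tfrac13a_x^\top a_{x'}+3s^2\mathbf 1\{x=x'\}.$$

The first two terms have total rank at most $2p$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices and is at most the trace. Hence $\gamma_T\le p\log(1+T)+\frac32Ts^2=O(p\lambda)$.

**The true priors.** Given $z\in\mathcal X$ and $\mu\in(0,\bar\mu]^p$, set

$$v_x=\frac{\eta\lambda M}{s}\,a_x^\top a_z\,\mathbf 1\{x\ne z\}.$$

On each block, $\sum_xv_x^2\le22/\lambda<1$. Take the following independent Gaussian variables:

- $G\sim\mathcal N(0,1)$ and $\phi\sim\mathcal N(0,I_p)$;
- for each block $j$, a jointly Gaussian pair $\xi_j\sim\mathcal N(0,1)$ and $(\zeta_x)_{j(x)=j}\sim\mathcal N(0,I_M)$, with $\mathrm{Cov}(\xi_j,\zeta_x)=v_x$.

Define

$$f(x)=-u_{j(x)}+g(x),\qquad u_j=\mu_j(G+\xi_j/M),\qquad g(x)=\eta\,a_x^\top(Ga_z+\phi/\lambda)+s\zeta_x .$$

The vectors $u$ and $\eta(Ga_z+\phi/\lambda)$ have covariances at most $I/9$. The covariance of a sum of three vectors is at most three times the sum of their covariances. Hence $f$ is a centered GP with kernel $k'\preceq k$.

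Now draw $z$ uniformly, and draw the $\mu_j$ independently with $\mathbb P(\mu_j\le t)=(t/\bar\mu)^{1/\lambda}$ for $0\le t\le\bar\mu$. Condition on a value of $G$ with $|G-1|\le\lambda^{-2}$. The vector $u$ is independent of $z$.

**Reduction to finding $z$.** Call block $j$ *open* if $0<u_j\le\bar\mu/4$, and *closed* otherwise. Since $s/\eta=\lambda^2/\sqrt M$, Gaussian tail bounds show that the event

$$E=\Big\{\min_ju_j>0,\ \ \max_x\big|g(x)-\eta\mathbf 1\{x=z\}\big|\le\eta/10\Big\}$$

has probability $1-o(1)$. The event $F=\{0<u_{j(z)}\le\eta/10\}$ has probability at least $(\eta/(20\bar\mu))^{1/\lambda}-o(1)=e^{-11/2}-o(1)$. On $F$, the block of $z$ is open.

On $E\cap F$, each query other than $z$ costs at least $\eta/2$, and each query in a closed block costs at least $\bar\mu/4$. Stop the run after $K=\lceil T\eta/\bar\mu\rceil$ queries in closed blocks, or at time $T$ if that comes first. Let $N_z$ count the queries of $z$ in the stopped run. Then $R_T\ge T\eta/4$ on $E\cap F\cap\{N_z\le T/2\}$. We claim that

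$$\mathbb P\big(j(z)\text{ is open},\ N_z>T/2\big)=o(1). \tag{12}$$

We make three changes, each of which alters the joint law of $(z,u)$ and the stopped run by $o(1)$ in total variation.

*Change 1: set $g=0$ on closed blocks.* Conditionally on the Gaussian variables and on $(z,\mu)$, and on the event $E$, the KL divergence between the stopped runs is at most $2K\eta^2=O(M^{-1/2})$.

*Change 2: simplify the law of $\xi_j$ on open blocks.* Write $y=\xi/(MG)$, and let $\varphi$ be the standard normal density. Given $(z,u)$, the blocks are independent. By Bayes' rule, $\xi_j$ on an open block has density proportional to

$$\varphi(\xi)\,(1+y)^{-1/\lambda}\,\mathbf 1\{1+y\ge u_j/(\bar\mu G)\}.$$

Let $t_0=1/(\lambda MG)$. Relative to $\mathcal N(-t_0,1)$, this density is proportional to

$$\psi=\exp\big((y-\log(1+y))/\lambda\big)\,\mathbf 1\{1+y\ge u_j/(\bar\mu G)\}.$$

For $|y|\le1/2$, the indicator equals one and $|\psi-1|\le2y^2/\lambda$. Under $\mathcal N(-t_0,1)$, the range $|y|>1/2$ contributes $e^{-\Omega(M^2)}$ to $\mathbb E(\psi-1)^2$. This holds uniformly in $u_j$, because the singularity $(1+y)^{-2/\lambda}$ is integrable.

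Hence the $\chi^2$ divergence, which equals $\mathrm{Var}(\psi)/(\mathbb E\psi)^2$, is $O(\lambda^{-2}M^{-4})$. There are $M^4$ blocks, so replacing all these laws by $\mathcal N(-t_0,1)$ costs $O(\lambda^{-2})$ in KL divergence.

We keep the conditional law of $\zeta$ given $\xi$. After the replacement, $\zeta_x=\zeta_x'-t_0v_x$ on open blocks, where the $\zeta_x'$ are independent standard normals. On these blocks,

$$g(x)=\frac\eta\lambda\,a_x^\top\big(\phi+\lambda(G-G^{-1})a_z\big)+s\zeta'_x+\frac\eta G\,\mathbf 1\{x=z\}.$$

*Change 3: remove the shift of $\phi$.* The shift has norm $\lambda|G-G^{-1}|=O(1/\lambda)$, so this costs $o(1)$.

Given $u$, and for $z$ in an open block, the objective is now a random function whose law does not involve $z$, plus a spike of height $\eta/G$ at $z$. Let $P_z$ and $P_0$ be the laws of the stopped run with and without the spike. Then $\mathrm{KL}(P_0\|P_z)\le\eta^2\mathbb E_0N_z$ and $\sum_z\mathbb E_0N_z\le T$. The inequalities of Markov, Pinsker and Cauchy–Schwarz give

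$$\frac1n\sum_{z:\ j(z)\text{ open}}P_z(N_z>T/2)\le\frac2n+\sqrt{\frac{T\eta^2}n}=o(1).$$

This proves (12).

**Conclusion.** The event $|G-1|\le\lambda^{-2}$ has probability of order $\lambda^{-2}$. Hence some fixed $(z,\mu)$ gives a prior under which $\mathbb P(R_T\ge T\eta/4)\ge c\lambda^{-2}$.

Finally, replace $f$ by $f_1=\sqrt{1-T^{-4}}\,f+T^{-2}f_2$, where $f_2\sim\mathcal{GP}(0,k)$ is independent. The kernel of $f_1$ lies between $T^{-4}k$ and $k$, and $\mathbb E\max|f_1-f|=O(T^{-2}\sqrt\lambda)$. The law of the run changes by $O(T^{-3/2}\sqrt\lambda)$ in total variation, and the regret of any query sequence changes by at most $2T\max|f_1-f|$. Thus

$$\mathrm{BR}_T=\Omega(\lambda^{-2}T\eta)=\Omega(T^{5/8}/\log^4T).\qquad\square$$

## D Proofs of the Corollaries

**Proof of Corollary 4.1.** With probability at least $1-2\delta$, the following all hold:

- $R_{T_0}\le U_{T_0}$, and $\max|f|\le3L$ by (8);
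- the noise sum of the first stage has absolute value at most $2\sigma\sqrt{LT_0}\le U_{T_0}$;
- every partial noise sum of $\pi$ up to time $T$ has absolute value at most $2\sigma\sqrt{LT}\le W$.

Then $-2U_{T_0}/T_0\le\bar y-\max f\le U_{T_0}/T_0$. The monitored sum $S_t$ after $t$ steps of $\pi$ therefore satisfies $-3W\le S_t-R_t^\pi\le2W$.

If $\pi$ is never interrupted, its regret is at most $(\kappa+5)W$ and at most $R^\pi_T$. If it is interrupted at step $t$, then $\kappa W\le R_t^\pi\le(\kappa+6)W$, since one query costs at most $6L\le W$. The third stage then costs at most $U_{T_0}\lceil(T-T_0)/T_0\rceil\le W\le R_t^\pi/\kappa$. Adding the three stages gives the claim. $\square$

**Proof of Corollary 4.2.** Constants here may depend on $k,\sigma,\rho$ and $\mathcal X$. Let $\alpha$ be the Hölder exponent, and take a net of mesh $T^{-2/\alpha}$, so that $L=\Theta(\log T)$. The canonical metric of $k'$ is at most that of $k$. Dudley's entropy bound shows that the expected gap between the maxima over $\mathcal X$ and over the net is $O(T^{-2}\sqrt{\log T})$. Theorem 3.1 gives the first claim.

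Now let $k$ be Matérn, so that its RKHS norm on $\mathbb R^d$ is equivalent to the norm of $H^{\nu+d/2}$. Fix a smooth $\psi\ge0$ supported in the open unit ball, with $\psi(0)=1$. For $x\notin Z$ and $u=\min\{1,\mathrm{dist}(x,Z)\}$, the function

$$h=-c\,u^\nu L^{-1}\,\psi\big((\cdot-x)/u\big)$$

has norm at most $1/L$ when $c$ is small. It is nonpositive and vanishes on $Z$, so $D_Z(h)=0$. Thus $r_{\tau,Z}(x)\ge cu^\nu/L$.

It follows that $A_{\ell-1}$ is covered by $L$ balls of radius $O((\theta L\tau_\ell)^{1/\nu})$. Divide it into $J=O(L(\theta L^3)^{d/\nu})$ pieces of diameter at most $u_0=(\tau_\ell/L^2)^{1/\nu}$.

On each piece, expand $\mathcal{GP}(0,k)$ in mean square to Taylor order $j=\lceil\nu\rceil-1$. The spectral density is $O((1+|\omega|)^{-2\nu-d})$, so the remainder has variance at most

$$C\int\min\{(u_0|\omega|)^{2j+2},(u_0|\omega|)^{2j}\}(1+|\omega|)^{-2\nu-d}\,d\omega\le C'u_0^{2\nu}\log(e/u_0).$$

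For $\tau_\ell\ge1/T$, this is $O(\tau_\ell^2/L^3)$. The piecewise polynomial part has rank $O(J)$, and $k$ is at most twice the sum of the kernels of the two parts. Hence, for $N\le T$,

$$\gamma_N(A_{\ell-1})=O(JL+N\tau_\ell^2/L^3).$$

For large $T$, the second term is absorbed into the left side of (10), which gives $N_\ell=O(JL^3/\tau_\ell^2)$. The calculation (11) only needs this for $\tau_\ell\ge1/T$, and it now applies with $Q=O(JL^3)$. $\square$

**Proof of Corollary 4.3.** Let $g=f-m$, and let $S\sim\mathcal N(0,1)$ be independent. The process $Sm+g$ satisfies (1) for the kernel $k+m\otimes m$. Put $\zeta=\delta\min(1,\sigma)/T$. By Theorem 3.1, the regret on $Sm+g$ exceeds $U_T$ with probability at most $\delta\zeta/20$.

Since $\mathbb P(|S-1|\le\zeta)\ge\zeta/10$, some fixed $s$ with $|s-1|\le\zeta$ has failure probability at most $\delta/2$ on $sm+g$. By Pinsker's inequality, changing $s$ to $1$ alters the joint law of $g$ and the run by at most $\zeta\sqrt T/(2\sigma)\le\delta/2$ in total variation. It changes the regret of any query sequence by at most $2\zeta T\le2$. $\square$
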